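\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}
\newcommand{\Rset}{\mathbb R}
\newcommand{\transpose}[1]{{}^t{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\midc}{\;;\;}

\begin{document}
\begin{frontmatter}
\title{VC dimension of ellipsoids by linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of the theorem of Akama and Irie that ellipsoids in
$\Rset^d$ have \textsc{vc} dimension $(d^2+3d)/2$. The lower bound comes
from a triangular linear system on an explicit set of points, and the
upper bound from a homogeneous system with more unknowns than equations.
No theorem of convex geometry or of \textsc{vc} theory is used. Their
lower bound for Gaussian mixtures follows from the same construction.
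\end{abstract}
\begin{keyword}
VC dimension; ellipsoid; quadratic interpolation; Gaussian mixture model
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Fix an integer $d\ge1$ and a class $\mathcal C$ of subsets of $\Rset^d$.
Each $C\in\mathcal C$ \emph{cuts out} of a finite set $X\subset\Rset^d$
the subset $X\cap C$. If all subsets of $X$ arise in this way, then
$\mathcal C$ \emph{shatters} $X$. The supremum of the cardinalities of
the shattered sets is the \emph{\textsc{vc} dimension} of $\mathcal C$.

This number controls uniform laws of large numbers and the sample size
needed for learning~\cite{Dudley,Vapnik}. For halfspaces and for
Euclidean balls it equals $d+1$~\cite{Dudley,WD}. For ellipsoids it was
determined by Akama and Irie, whose result we prove anew in
Section~\ref{sec:ellipsoids}:

\begin{theorem}[Akama and Irie~\cite{AI}]\label{main}
For every $d\ge1$, the \textsc{vc} dimension of ellipsoids in $\Rset^d$
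equals $(d^2+3d)/2$.
\end{theorem}

As in \cite{AI}, ellipsoids are open and may have any centre and axes.
They are the sets $\{x\in\Rset^d\midc\transpose{(x-\mu)}A(x-\mu)<1\}$,
with $\mu\in\Rset^d$ and $A$ a positive definite matrix.

The proof in \cite{AI}, the only earlier one that we know, lifts
ellipsoids to halfspaces in a space of dimension $(d^2+3d)/2$. For the
lower bound, it perturbs the hyperplane spanned by the lifted unit sphere.
For the upper bound, it separates finitely many normal vectors from the
origin, changes coordinates, projects along an axis, checks that the
projection is injective on a shattered set, and applies Radon's theorem.

We keep from \cite{AI} the idea of placing the points on the unit sphere,
but we name the points and solve for the ellipsoids directly. The points
are adapted from a familiar pattern for quadratic interpolation (see, e.g.,
\cite{Powell}). For the upper bound, the observation is that positive
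definiteness is needed only through the single inequality $A_{11}>0$.
What then remains is the linear dependence argument behind a theorem of
Wenocur and Dudley~\cite{WD,Dudley}: if $H$ is an $m$-dimensional vector
space of real functions and $f$ is a fixed real function, then the sets
$\{f+h>0\}$, $h\in H$, form a class of \textsc{vc} dimension $m$. That
theorem is a standard way to treat balls (see \cite[Section~2]{Johnson}).
We carry out the argument in full and do not rely on the theorem.

In Section~\ref{sec:gmm}, we use Lemma~\ref{lem:lower} to recover the
other result of \cite{AI}, on Gaussian mixture models. That section is
not needed for Theorem~\ref{main}.

\section{VC dimension of ellipsoids}\label{sec:ellipsoids}

Put $B:=(d^2+3d)/2$, and let $e_1,\ldots,e_d$ be the standard basis of
$\Rset^d$. Let $S$ consist of the $2d+\binom d2=B$ unit vectors
\[
\pm e_i\quad(1\le i\le d),\qquad
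u_{ij}:=(e_i+e_j)/\sqrt2\quad(1\le i<j\le d).
\]

\begin{lemma}\label{lem:lower}
Every function $v:S\to\Rset$ is the restriction of a polynomial
$p(x)=\transpose{(x-\mu)}M(x-\mu)-r$ with $M$ positive definite and $r>0$.
\end{lemma}

\begin{proof}
The polynomial $h(x)=\sum_i(a_ix_i^2+b_ix_i)+\sum_{i<j}c_{ij}x_ix_j$
satisfies
\[
h(\pm e_i)=a_i\pm b_i,\qquad
h(u_{ij})=\frac{a_i+a_j+c_{ij}}2+\frac{b_i+b_j}{\sqrt2}.
\]
Choose first $a_i,b_i$ so that $h(\pm e_i)=v(\pm e_i)$, and then $c_{ij}$
so that $h(u_{ij})=v(u_{ij})$. As $S$ consists of unit vectors,
\[
p(x):=h(x)+t\,(\norm{x}^2-1)
\]
equals $v$ on $S$ for every $t$. The symmetric matrix $M$ of its quadratic
part is a fixed matrix plus $tI$, so it is positive definite for large
$t>0$. Completing the square gives the required form, with
$r=\transpose{\mu}M\mu-p(0)\ge t>0$.\qed
\end{proof}

We turn to the upper bound.

\begin{lemma}\label{lem:upper}
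No set $X$ of $B+1$ points of $\Rset^d$ is shattered by ellipsoids.
\end{lemma}

\begin{proof}
Apart from $x_1^2$, there are $\binom{d+2}2-1=B$ monomials $m$ of degree
at most two. The $B$ equations $\sum_{x\in X}\lambda_x\,m(x)=0$ in $B+1$
unknowns have a real solution $\lambda\ne0$. Replacing $\lambda$ by
$-\lambda$ if necessary, we may assume $\sum_{x\in X}\lambda_x\,x_1^2\ge0$.
The equation for $m=1$ shows that $Y:=\{x\in X\midc\lambda_x>0\}$ is not
empty.

Suppose that $Y$ is cut out of $X$ by an ellipsoid $\{p<0\}$, where
$p(x)=\transpose{(x-\mu)}A(x-\mu)-1$. Then $\lambda_x\,p(x)$ is negative
on $Y$ and nonpositive on $X\setminus Y$. The coefficient of $x_1^2$ in
$p$ is $A_{11}>0$, so expanding $p$ into monomials gives the contradiction
\[
0>\sum_{x\in X}\lambda_x\,p(x)=A_{11}\sum_{x\in X}\lambda_x\,x_1^2\ge0.
\]
\qed
\end{proof}

Theorem~\ref{main} follows. Given $Y\subseteq S$, apply
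Lemma~\ref{lem:lower} with $v=-1$ on $Y$ and $v=1$ on $S\setminus Y$. Then
$\{p<0\}$ is an ellipsoid, with $A=M/r$, and it cuts out $Y$. So the $B$
points of $S$ are shattered. A larger shattered set would contain a
shattered set of $B+1$ points, which Lemma~\ref{lem:upper} excludes.\qed

\section{A lower bound for Gaussian mixtures}\label{sec:gmm}

An \emph{$N$-component Gaussian mixture} is a convex combination of $N$
Gaussian densities on $\Rset^d$. As in \cite{AI}, we shatter a union of
distant translates of one set. Since Lemma~\ref{lem:lower} lets us
prescribe values, the margins can be fixed in advance.

\begin{corollary}[Akama and Irie~\cite{AI}]
The sets $\{x\in\Rset^d\midc f(x)>s\}$, where $f$ is an $N$-component
Gaussian mixture and $s>0$, form a class of \textsc{vc} dimension at least
$N(d^2+3d)/2$.
\end{corollary}

\begin{proof}
For each $Y\subseteq S$, Lemma~\ref{lem:lower} gives a positive multiple
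$g_Y=e^{-p}$ of a Gaussian density that equals $2$ on $Y$ and $1/2$ on
$S\setminus Y$. Choose $R>0$ so that these finitely many functions are
all less than $1/(2N)$ at every point of norm at least $R$. Put
$\tau_i:=i(R+2)e_1$. The sets $S+\tau_i$ $(1\le i\le N)$ are disjoint, so
their union $U$ has $NB$ points.

Write a given subset of $U$ as $V=\bigcup_i(Y_i+\tau_i)$ with
$Y_i\subseteq S$, and put $F(z):=\sum_ig_{Y_i}(z-\tau_i)$. At
$z=x+\tau_j$ with $x\in S$, the terms with $i\ne j$ add up to less than
$1/2$. Hence $F(z)\ge2$ if $x\in Y_j$, and $F(z)<1$ otherwise. With
$s:=1/\int F$, the function $f:=sF$ is an $N$-component Gaussian mixture,
and $\{f>s\}$ cuts $V$ out of $U$.\qed
\end{proof}

\section{Conclusion}

Our proof of Theorem~\ref{main} rests on two properties of positive
definite matrices: a symmetric matrix becomes positive definite when a
large multiple of $I$ is added, and a positive definite matrix has a
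positive first entry. The three statements on halfspaces in \cite{AI}
(Lemmas~2 and~4 and Corollary~5 there) are no longer needed. Neither are
the separation theorem, Radon's theorem, the changes of coordinates, or
the determination of the affine span of the lifted sphere.

Akama and Irie close by proposing the study of bounded sets defined by one
polynomial inequality of bounded degree. The same two steps show that, for
$k\ge1$, the bounded sets $\{p<0\}$ with $\deg p\le2k$ form a class of
\textsc{vc} dimension $D:=\binom{d+2k}{d}-1$. For the upper bound,
boundedness forces the coefficient of $x_1^{2k}$ in $p$ to be nonnegative.
So the proof of Lemma~\ref{lem:upper} applies, with the $D$ other
monomials of degree at most $2k$.

For the lower bound, let $Z$ be the zero set of
$q(x):=\prod_{j=1}^k(\norm{x}^2-j)$, and let $H$ be the $D$-dimensional
space of polynomials of degree at most $2k$ without constant term. A
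member of $H$ that vanishes on $Z$ has at least $2k+1$ zeros on each line
through the origin, so it is zero. Thus the evaluations at points of $Z$
span the dual of $H$, and some $D$ of them form a basis. Any values at
these $D$ points are taken by some $h\in H$, and hence by $h+tq$ for every
$t$. For large $t$, the homogeneous part of degree $2k$ of $h+tq$ is
positive on the unit sphere, so $\{h+tq<0\}$ is bounded. The $D$ points
are therefore shattered.

\begin{thebibliography}{9}

\bibitem{AI}
Y.~Akama and K.~Irie.
VC dimension of ellipsoids.
arXiv:1109.4347, 2011.

\bibitem{Dudley}
R.~M. Dudley.
\emph{Uniform Central Limit Theorems}.
Cambridge Studies in Advanced Mathematics 63, Cambridge University Press,
1999.

\bibitem{Johnson}
H.~R. Johnson.
Some new maximum VC classes.
arXiv:1309.2626, 2013.

\bibitem{Powell}
M.~J.~D. Powell.
UOBYQA: unconstrained optimization by quadratic approximation.
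\emph{Math. Program.} 92 (2002), 555--582.

\bibitem{Vapnik}
V.~N. Vapnik.
\emph{Statistical Learning Theory}.
Wiley, New York, 1998.

\bibitem{WD}
R.~S. Wenocur and R.~M. Dudley.
Some special Vapnik--Chervonenkis classes.
\emph{Discrete Math.} 33 (1981), 313--318.

\end{thebibliography}
\end{document}
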